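\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\bb}{\mathbf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Optimality of forward variable selection through a single regression of the residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward selection with the continuous ranked probability score (CRPS) is a way to obtain small random forest models. Velthoen, Cai and Jongbloed proved that, for independent covariates and under a non-degeneracy condition, its population version returns the unique smallest set of variables with minimal risk. We give a shorter proof of this theorem. Regressing the current residual on one new covariate shows that this covariate improves every model at least as much as it improves the empty model. This inequality replaces both the monotonicity step and the analysis of the case of equal risks. It uses their non-degeneracy condition only for single covariates, and the response needs only a first moment.
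\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} forward selection, CRPS, variable selection, random forests}

\section{Introduction}

Random forests \cite{Breiman2001} can estimate the whole conditional distribution of a response \cite{Meinshausen2006}, but a forest with many covariates is difficult to read. For this reason Velthoen, Cai and Jongbloed \cite{VCJ} proposed to add covariates one by one, each time taking the one that gives the lowest expected continuous ranked probability score (CRPS, see \cite{Gneiting2007}). Their main theorem \cite[Theorem 2.1]{VCJ} gives conditions under which this greedy search, run with the exact distributions, finds the same set as an exhaustive search.

The work in that theorem is to show that a signal variable lowers the risk \emph{strictly}, whichever variables are already in the model. In \cite{VCJ} the risk is first shown to be monotone. Equality is then excluded by computing the difference of two risks and reaching a contradiction with an assumption on all nested pairs of sets of signal variables. The same case of equality is characterized for all strictly proper scoring rules in \cite[Corollary 4]{Holzmann2014}, and a similar characterization underlies the forward selection method of \cite{Azadkia2021}. Quoting such a result would shorten the text of the proof, but not the argument behind it.

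A different line of work is sensitivity analysis. For independent inputs, the decomposition of Hoeffding \cite{Hoeffding1948} implies that the first-order effect of an input is at most its total effect; see e.g.\ \cite[Section 2.2]{Huang2024}, a paper that also uses such effects for forward selection. In \cite{Gamboa2018} the decomposition is applied to the indicators $\II(Y\le z)$ to define the Cram\'er--von Mises indices.

In this paper, we show that the case of equality need not be studied at all. We write down one explicit predictor that uses the new covariate: the old predictor plus the regression of the old residual on that covariate, as in a step of backfitting \cite{Hastie1990}. Its gain does not depend on the old model. The resulting inequality is a CRPS form of the known bound of the first-order effect by the total effect, obtained here without the decomposition. Our contribution is the observation that it gives the theorem of \cite{VCJ} in a few lines.

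Section \ref{sec:main} contains the set-up, the theorem and its complete proof. Section \ref{sec:test} applies the same inequality to the stopping test of \cite{VCJ}, and Section \ref{sec:dis} closes with a discussion.

\section{Forward selection in the population}
\label{sec:main}

We first recall the setting of \cite{VCJ}. Let $Y$ be a real response and $X_1,\ldots,X_d$ the covariates. For $J\subseteq D=\{1,\ldots,d\}$, write $\bb X^J=(X_q)_{q\in J}$ and let
\[
F_J(z)=\PP(Y\le z\mid \bb X^J)
\]
be the (regular) conditional distribution function. We abbreviate $F=F_\emptyset$ and $F_q=F_{\{q\}}$. The risk of $J$ is the expected CRPS of $F_J$, which by Tonelli's theorem equals
\begin{equation}\label{eq:risk}
R(J)=\int_{\RR}\EE\big[(\II(Y\le z)-F_J(z))^2\big]\dd z .
\end{equation}
A set is called \emph{optimal} if it minimizes $R$ and has the smallest cardinality among all minimizers. Forward selection starts from $J_0=\emptyset$ and, for $j=1,\ldots,d$, forms $J_j$ by adding to $J_{j-1}$ an index $q\notin J_{j-1}$ that minimizes $R(J_{j-1}\cup\{q\})$. Ties may be broken in any way. The output $J^o$ is the first of $J_0,\ldots,J_d$ whose risk equals $\min_j R(J_j)$.

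In \cite{VCJ} it is assumed that $\EE[Y^2]<\infty$ and that the set $J^*$ of signal variables satisfies the following condition, where measurability is understood up to null sets.
\begin{itemize}
\item[(A)] Whenever $I\subsetneq J\subseteq J^*$, the variable $F_J(z)$ fails to be $\sigma(\bb X^I)$-measurable for all $z$ in some set of positive Lebesgue measure.
\end{itemize}
We use only the case $I=\emptyset$, $J=\{q\}$. It says that $F_q(z)$ is non-constant for a set of $z$ of positive measure, that is,
\begin{equation}\label{eq:delta}
\delta_q:=\int_{\RR}\Var (F_q(z))\dd z>0\qquad\text{for all } q\in J^*.
\end{equation}
The theorem below therefore contains \cite[Theorem 2.1]{VCJ}. Its proof relies on two textbook properties of the conditional mean of a bounded variable $V$; see \cite[Chapter 9]{Williams1991}. First, $\EE[V| Z]$ is the best mean square predictor of $V$ among functions of $Z$, with error $\EE[V^2]-\EE[\EE[V| Z]^2]$. Second, $\EE[V| Z,Z']=\EE[V| Z]$ if $Z'$ is independent of $(V,Z)$.

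\begin{thm}\label{thm:main}
Let $Y=h(\bb X^{J^*},\epsilon)$, where $J^*\subseteq D$, $h$ is measurable, and $X_1,\ldots,X_d,\epsilon$ are independent. If $\EE|Y|<\infty$ and \eqref{eq:delta} holds, then $J^*$ is the only optimal set and $J^o=J^*$.
\end{thm}

\begin{proof}
Take $J\subseteq D$, $q\in D\setminus J$ and $z\in\RR$, and regress the residual $V=\II(Y\le z)-F_J(z)$ on $X_q$. Since $F_J(z)$ is independent of $X_q$ and has mean $F(z)$,
\[
U:=\EE[V\mid X_q]=F_q(z)-F(z).
\]
The corrected predictor $F_J(z)+U$ is a function of $\bb X^{J\cup\{q\}}$, so
\[
\EE\big[(\II(Y\le z)-F_{J\cup\{q\}}(z))^2\big]\le \EE[(V-U)^2]=\EE[V^2]-\Var(F_q(z)).
\]
Moving the variance to the left and integrating over $z$ gives
\begin{equation}\label{eq:gain}
R(J\cup\{q\})+\delta_q\le R(J).
\end{equation}
In particular every risk is at most $R(\emptyset)=\int F(1-F)\dd z\le\EE|Y|<\infty$. Hence adding an index $q\in J^*$ strictly lowers the risk. Adding an index $q\notin J^*$ leaves it unchanged, because then $X_q$ is independent of $(Y,\bb X^J)$ and so $F_{J\cup\{q\}}(z)=F_J(z)$ almost surely.

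Enlarging $J$ to $D$ one index at a time, we find $R(J)\ge R(D)$, with equality exactly when $J\supseteq J^*$. So $J^*$ is the only optimal set. Moreover, each forward step takes an index from $J^*$ as long as one is left. Thus $J_{|J^*|}=J^*$, which is the first minimizer in the sequence, and $J^o=J^*$.
\end{proof}

\begin{rem}
The least squares property, the treatment of $q\notin J^*$ and the final greedy step are as in \cite{VCJ}. What has gone is the longest part of that proof: the exact evaluation of the risk difference, the passage from equal risks to equal conditional distribution functions outside a null set of thresholds, and the contradiction with (A). There is also no need to reduce to sets $J\subseteq J^*$, the only ones to which (A) applies, because \eqref{eq:gain} holds for every $J$.
\end{rem}

\begin{rem}
For independent covariates, \eqref{eq:delta} is in fact equivalent to (A). Indeed, let $I\subsetneq J\subseteq J^*$ and $q\in J\setminus I$. If $F_J(z)$ is $\sigma(\bb X^I)$-measurable, it is independent of $X_q$, and $F_q(z)=\EE[F_J(z)| X_q]$ is constant. So (A) holds with the set $\{z:\Var(F_q(z))>0\}$. The condition cannot be dropped. If $X_1,X_2,X_3$ are independent uniform signs and $Y=X_1X_2$, then all three singletons have the same risk. The first step may take index $3$, after which $J^o=\{1,2,3\}$, whereas the optimal set is $\{1,2\}$.
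\end{rem}

\section{Stopping with estimated risks}
\label{sec:test}

The gain $\delta_q$ in \eqref{eq:gain} is the same for all $J$, which is convenient when $J$ depends on the data. Let $(\bb X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\bb X^D,Y)$. Let $Q_i^J(\tau)$ be the conditional $\tau$-quantile of $Y_i$ given $\bb X_i^J$, and let $\hat Q_i^J(\tau)$ be an estimate of it, such as the out-of-bag forest estimate of \cite{VCJ}. With $\rho_\tau(u)=u(\tau-\II(u<0))$, the estimated risk is
\begin{equation}\label{eq:Rhat}
\hat R(J)=\frac2n\sum_{i=1}^n\int_0^1\rho_\tau\big(Y_i-\hat Q_i^J(\tau)\big)\dd\tau .
\end{equation}
Denote by $\hat J_0,\hat J_1,\ldots$ the forward sets for $\hat R$. Fix a step $j$ and a level $\alpha\in(0,1)$, and put $M=d-j$. The test of \cite{VCJ} decides for $H_A:R(\hat J_{j-1})>R(\hat J_j)$ when
\[
W=\sum_{q\notin\hat J_j}\II\big(\hat R(\hat J_{j-1}\cup\{q\})>\hat R(\hat J_j\cup\{q\})\big)
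\]
exceeds the $1-\alpha$ quantile $C$ of $\mathrm{Bin}(M,1/2)$. Let $\mathcal J$ be the family of the $2M$ sets whose risks appear in $W$.

\begin{cor}\label{cor:test}
In the setting of Theorem \ref{thm:main}, suppose that $2^{-M}\le\alpha$ and that, as $n\to\infty$,
\[
\Delta_n:=\max_{J\in\mathcal J}\frac1n\sum_{i=1}^n\int_0^1\big|\hat Q_i^J(\tau)-Q_i^J(\tau)\big|\dd\tau\overset{p}{\to}0 .
\]
Then $\PP(H_A\text{ holds and }W\le C)\to0$.
\end{cor}

\begin{proof}
If $J^*=\emptyset$, then $H_A$ never holds. Otherwise let $\delta=\min_{q\in J^*}\delta_q>0$. Since $\rho_\tau$ is $1$-Lipschitz, using the true quantiles in \eqref{eq:Rhat} changes $\hat R(J)$ by at most $2\Delta_n$ for $J\in\mathcal J$. By \eqref{eq:quantile} and the law of large numbers, the averages with true quantiles converge to $R(J)$, simultaneously for all $2^d$ sets $J$. So with probability tending to one, $|\hat R-R|<\delta/2$ on $\mathcal J$.

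Under $H_A$ the index added at step $j$ lies in $J^*$, and \eqref{eq:gain} gives $R(\hat J_{j-1}\cup\{q\})-R(\hat J_j\cup\{q\})\ge\delta$ for all $q\notin\hat J_j$. On the event above we then have $W=M$. Finally, $M>C$ because $2^{-M}\le\alpha$.
\end{proof}

\begin{rem}
Corollary \ref{cor:test} is not the literal statement of \cite[Theorem 3.1]{VCJ}. That theorem assumes consistency for each fixed $\tau$, while its proof uses the form integrated over $\tau$. We assume the integrated form and claim nothing under the pointwise one. The condition $2^{-M}\le\alpha$ is implicit there; without it $C=M$ and the test never rejects.
\end{rem}

\section{Summary and discussion}
\label{sec:dis}

We have derived the optimality of forward selection from one inequality: an independent covariate lowers the CRPS risk of every model by at least its marginal contribution $\delta_q$. The proof needs neither a characterization of equal risks nor a second moment of $Y$, and it turns the strict decrease into an explicit margin.

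Independence of the covariates is what makes the regression of the residual the same for all models, and the argument also uses that the CRPS is an integral of squared errors. The questions raised in \cite{VCJ} about correlated covariates and general loss functions are therefore not addressed by this proof.

\appendix
\section{The quantile form of the CRPS}

Only Section \ref{sec:test} uses the following known identity \cite{Laio2007}. For a distribution function $G$ with quantile function $G^{-1}$, and $y\in\RR$,
\begin{equation}\label{eq:quantile}
2\int_0^1\rho_\tau(y-G^{-1}(\tau))\dd\tau=\int_{\RR}(\II(y\le z)-G(z))^2\dd z .
\end{equation}
No density is required. Since $G^{-1}(\tau)\le z$ exactly when $\tau\le G(z)$,
\[
\rho_\tau(y-G^{-1}(\tau))=\int_{-\infty}^y\tau\,\II(\tau\le G(z))\dd z+\int_y^\infty(1-\tau)\,\II(\tau>G(z))\dd z .
\]
Integration over $\tau$ turns the two integrands into $G(z)^2/2$ and $(1-G(z))^2/2$, and Tonelli's theorem gives \eqref{eq:quantile}.

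\end{document}
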